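# How Many Hessians Does the Frank-Wolfe Method Need for Empirical Risk Minimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Taylor-point Updating Frank-Wolfe method (TUFW) of Xiong and Freund works in any norm. It evaluates $O(n/\sqrt\varepsilon)$ individual gradients and Hessians for convex losses, and $O(n/\varepsilon^{3/2})$ for non-convex losses. We prove that both counts are optimal dimension-free bounds, up to constant factors, among all randomized methods. For convex losses we also determine the price of using fewer Hessians. With $nQ$ evaluations, of which $nH$ return a Hessian, the optimal error is of order
$$\frac1Q\min\Big\{LD^2,\ \frac{\hat LD^3}{\sqrt{QH}}\Big\}$$
once $H$ is at least a constant times $\ln(2Q)$. Here $L$ and $\hat L$ are the Lipschitz constants of the gradients and Hessians, and $D$ bounds the diameter. A new projection-free method attains this rate. In particular, logarithmically many full Hessians and $O(\varepsilon^{-2/3})$ full gradients suffice. Without Hessians, $\Omega(n/\varepsilon)$ evaluations are necessary even for convex quadratic losses, and even if Hessian-vector products are available.

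## 1. Introduction

We consider the constrained Empirical Risk Minimization problem
$$\text{ERM:}\qquad \min_{x\in\mathcal C}\ F(x):=\tfrac1n\sum_{i=1}^nf_i(x),$$
under the hypotheses of Xiong and Freund [1]. These refer to an arbitrary norm $\|\cdot\|$ on $\mathbb R^p$.

**Assumption 1.1.**

1. $\mathcal C\subset\mathbb R^p$ is compact and convex, has diameter at most $D$, and comes with a Linear Minimization Oracle (LMO).
2. Each $f_i$ is twice differentiable, and for all $x,y\in\mathcal C$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|,\qquad \|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\hat L\|x-y\|.$$

We write $c_1:=LD^2$ and $c_2:=\hat LD^3$. Accuracy is measured by $F(x)-F^\star$ for convex losses, where $F^\star:=\min_{\mathcal C}F$. For non-convex losses it is measured by the Frank-Wolfe gap $\mathcal G(x):=\max_{s\in\mathcal C}\langle\nabla F(x),x-s\rangle$.

### 1.1. Counting gradients and Hessians

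A *first-order call* specifies $i\in[n]$, $x\in\mathcal C$ and $v\in\mathbb R^p$. It returns $f_i(x)$, $\nabla f_i(x)$ and the product $\nabla^2f_i(x)v$. A *second-order call* returns $f_i(x)$, $\nabla f_i(x)$ and the whole matrix $\nabla^2f_i(x)$.

**Definition 1.2.** Let $Q\ge1$ and $0\le H\le Q$. A *$(Q,H)$-method* is a randomized algorithm that outputs a point $\hat x\in\mathcal C$. On every instance, its expected number of calls is at most $nQ$ and its expected number of second-order calls is at most $nH$.

The method knows $\mathcal C$ and the norm, and is not charged for arithmetic or for LMO calls. A Taylor-point update is one second-order call, so the definition covers TUFW under every updating rule and step-size rule.

### 1.2. Motivation and literature review

The standard Frank-Wolfe method solves convex ERM with $O(n/\varepsilon)$ individual gradients [2]. TUFW lowers this to $O(n/\sqrt\varepsilon)$ while keeping $O(1/\varepsilon)$ LMO calls. The earlier contracting Newton method of Doikov and Nesterov [3], run with full batches, has the same counts. Both methods compute a Hessian with every gradient, and the Hessians dominate the cost of accessing the data. This raises the following question:

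> *Can the number of Taylor-point updates be reduced, and how many of them must include a Hessian?*

The classical lower bounds for Frank-Wolfe methods [2, 4] count LMO calls and do not address this question. For $n=1$ and the $\ell_\infty$ norm, Guzmán and Nemirovski [5] proved a bound of order $1/\varepsilon$ under a Lipschitz gradient. Contreras, Guzmán and Martínez-Rubio [6] proved one of order $1/\sqrt\varepsilon$ under a Lipschitz Hessian. These are the closest lower bounds to ours. Both lose logarithmic factors, and since they hold for all local oracles they cannot separate gradients from Hessians. Aguirre and Ostrovskii [7] rule out acceleration for a different class, the functions that are smooth relative to the entropy.

The balance between gradients and Hessians has been studied in the Euclidean norm, following the lazy Hessian updates of Doikov, Chayti and Jaggi [8]. See [9, 10] for upper bounds, [11] for near-optimal convex bounds, and [12] for non-convex lower bounds. In that norm, acceleration gives $O(1/\sqrt\varepsilon)$ full gradients with no Hessian at all, and sampling improves the dependence on $n$. For non-convex losses, for example, the bound $\Omega(n\varepsilon^{-3/2})$ holds for deterministic methods [13], while randomized methods reach order $n^{3/4}\varepsilon^{-3/2}$ [14, 15]. We show that neither improvement survives under Assumption 1.1.

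### 1.3. Contributions

- For convex losses, a method that beats the order of the standard Frank-Wolfe count must satisfy $Q^3H=\Omega((c_2/\varepsilon)^2)$. Hence TUFW uses the optimal number of calls, and any method that matches it must compute Hessians in a constant fraction of its calls.
- Without second-order calls, convex quadratic losses require $\Omega(nc_1/\varepsilon)$ calls. There is no logarithmic loss, and the dimension is polynomial.
- For non-convex losses, randomized methods require $\Omega(n/\varepsilon^{3/2})$ calls.
- We give a deterministic method that attains the convex trade-off with $O(1/\varepsilon)$ LMO calls. It replaces the term $np^2/\sqrt\varepsilon$ in the flop bound of [1] by $np^{5/4}/\sqrt\varepsilon+np^2\log(1/\varepsilon)$.

### 1.4. Outline

Section 2 constructs the hard instances. Sections 3 and 4 give the lower bounds for convex and non-convex losses. Section 5 presents the matching method, and Section 6 states what the results leave open.

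### 1.5. Notation

We write $[n]:=\{1,\dots,n\}$, $e_i$ for a standard basis vector, and $P_U$ for the Euclidean projection onto a subspace $U$. The dual norm is $\|\cdot\|_*$, and Hessians are measured by $\|A\|:=\max_{\|v\|\le1}\|Av\|_*$. All constants in $O$, $\Omega$ and $\Theta$ in the formal statements are absolute.

## 2. A Family of Hard Instances

Given $(Q,H)$, define
$$H':=\max\{1,\lfloor4H\rfloor\},\qquad k:=\lceil\lfloor4Q\rfloor/H'\rceil,\qquad S:=100H',\qquad T:=Sk,$$
so that $100\le T\le800Q$. Split $[T]$ into consecutive *stages* $I_1,\dots,I_S$ of length $k$. We use the following parameters, whose exponents are not optimized:
$$B:=T^{43},\qquad\sigma:=T^{-5},\qquad r:=T^{-11},\qquad\theta:=T^{-19}.$$

**The feasible set.** Take the complete $B$-ary tree with $T$ levels, with the root at level 1. Fix unit vectors $u_\nu\in\mathbb R^m$, one for each node, with $|\langle u_\nu,u_{\nu'}\rangle|\le1/B$ for $\nu\ne\nu'$. They exist for $m=\lceil5TB^2\ln B\rceil$: by Hoeffding's inequality, normalized random sign vectors fail with probability at most $B^{2T}e^{-m/(2B^2)}<1$.

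For each root-to-leaf path $a$ let $z_a:=\sum_{\nu\in a}u_\nu$, and let $\mathcal C_0:=\operatorname{conv}\{z_a\}$. Then
$$|\langle u_\nu,z_a\rangle-\mathbf 1\{\nu\in a\}|\le T/B,\qquad \|z_a\|_2\le T.\tag{2.1}$$
Let $\|\cdot\|_\circ$ be the norm whose unit ball is the convex hull of all the points $\pm z_a$ and $\pm e_i/(2T)$. In this norm $\mathcal C_0$ has diameter at most 2.

**The hidden path.** Draw a path uniformly at random. Let $u_t$ be the vector of its node at level $t$, put $u_{T+1}:=0$, and let $G$ be the matrix with rows $g_t:=u_t-u_{t+1}$, $t\in[T]$. If $a$ has exactly $t$ nodes in common with the hidden path, then (2.1) gives
$$\|Gz_a-e_t\|_2\le T^{-2}.\tag{2.2}$$
Thus $G$ maps $\mathcal C_0$ almost exactly onto the unit simplex. The function $\|Gz\|_2^2$ is both a tridiagonal quadratic of Nesterov's type [16] and the squared norm on the simplex used in [2, 4].

**The mask.** One exact product $G^\top Gq$ could disclose the whole path, so we add noise. Let $\alpha_l:=\sin^2\frac{(2l-1)\pi}{4T}$, $l\in[T]$, be the Chebyshev nodes of $[0,1]$. Define the diagonal matrix
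$$R:=\operatorname{diag}\big(r^2,\ \alpha_1I_{2T+1},\dots,\alpha_TI_{2T+1}\big)$$
of order $d:=1+T(2T+1)$. With independent $d\times m$ standard Gaussian matrices $W_t$, set
$$V_t:=e_1g_t^\top+\sigma R^{1/2}W_t,\qquad K_t:=V_t^\top V_t.$$
For $I\subset[T]$, let $V_I$ and $G_I$ stack the $V_t$ and the $g_t^\top$ with $t\in I$. Write $V:=V_{[T]}$.

**The losses.** For a parameter $\lambda\in[1/T,1]$, define $\varphi$ on $[0,\infty)$ by
$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(t)=\min\{(t-2\lambda)_+,\lambda\}.$$
This function is convex and nondecreasing, vanishes on $[0,2\lambda]$, and satisfies $\varphi(3\lambda)=\lambda^3/6$. Fix also a smooth nonincreasing function $\Upsilon$ that vanishes on $(-\infty,\frac18]$, has slope $-1$ on $[\frac14,\frac34]$, and is constant on $[\frac78,\infty)$. Our three basic losses are
$$f^{\rm q}(z):=\|Vz\|_2^2,\qquad f^{\rm c}(z):=\sum_{s=1}^S\varphi(\|V_{I_s}z\|_2),$$
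$$f^{\rm nc}(z):=f^{\rm c}(z)+\lambda^3\sum_{s=1}^S\Upsilon(\langle u_{(s-1)k+1},z\rangle).$$
Adding a separable non-convex term to a chain of differences is an idea of Carmon, Duchi, Hinder and Sidford [17].

**Proposition 2.1.** *There is an event $\mathcal E$ of probability at least $1/2$ on which $\|Vz\|_2\le2\|z\|_\circ$ for all $z$, and*
$$\big|\,\|V_Iz\|_2-\|G_Iz\|_2\big|\le T^{-2}\quad\text{for all }z\in\mathcal C_0\text{ and }I\subset[T].\tag{2.3}$$
*On $\mathcal E$, the Lipschitz constants of the gradient and Hessian in $\|\cdot\|_\circ$ are at most $(8,0)$ for $f^{\rm q}$, and at most $(4\lambda,24)$ for $f^{\rm c}$.*

**The ERM instance.** Let $f^{(1)},\dots,f^{(n)}$ be independent copies of one basic loss, each conditioned on $\mathcal E$. For $x=(x^{(1)},\dots,x^{(n)})\in\mathbb R^{nm}$ and a scale $\kappa\ge0$, define
$$\mathcal C:=\tfrac D2\,\mathcal C_0^n,\qquad\|x\|:=\max_i\|x^{(i)}\|_\circ,\qquad f_i(x):=\kappa f^{(i)}(2x^{(i)}/D).\tag{2.4}$$
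The diameter is at most $D$, and $p=nm=O(nQ^{88})$. The scaling multiplies the two Lipschitz constants by $4\kappa/D^2$ and $8\kappa/D^3$. Both $F(x)-F^\star$ and $\mathcal G(x)$ equal $\kappa$ times the average of the corresponding nonnegative gaps of the $f^{(i)}$ on $\mathcal C_0$.

**Proposition 2.2.** *Run a $(Q,H)$-method on (2.4), and assume $H<1/4$ if the basic loss is $f^{\rm q}$. Draw $i$ uniformly from $[n]$ and put $\hat z:=2\hat x^{(i)}/D$. With probability at least $0.49$, the hidden path of $f^{(i)}$ satisfies*
$$|\langle u_t,\hat z\rangle|\le\theta T\quad\text{for all }t>T/4.\tag{2.5}$$

### 2.1. Proofs of results

*Proof of Proposition 2.1.* Let $W$ stack the $W_t$. It has at most $3T^3$ rows, so for fixed $z$ Gaussian concentration gives $\mathbb P(\|Wz\|_2>T^2\|z\|_2)\le e^{-T^4/4}$. Let $\mathcal E$ be the event that $\|Wz\|_2\le T^2\|z\|_2$ for all the points $z_a$ and $e_i/(2T)$. There are at most $2B^T$ of them, so $\mathbb P(\mathcal E)\ge1/2$.

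On $\mathcal E$ we have $\sigma\|Wz\|_2\le T^{-2}$ on the unit ball of $\|\cdot\|_\circ$. Since $R\preceq I$, this proves (2.3) on that whole ball. Together with (2.2) and $\|Ge_i\|_2\le2\sqrt T$, it gives $\|Vz\|_2\le2\|z\|_\circ$. The constants for $f^{\rm q}$ follow.

The Hessian of $y\mapsto\varphi(\|y\|_2)$ at $y=t\hat y$, where $\|\hat y\|_2=1$, is
$$\varphi_1(t)I+\varphi_2(t)\hat y\hat y^\top,\qquad\varphi_1:=\varphi'/t,\quad\varphi_2:=\varphi''-\varphi_1.$$
Since $\varphi''$ is nondecreasing, $0\le\varphi_1\le\varphi''\le\min\{t,\lambda\}$. Hence the eigenvalues lie in $[0,\lambda]$. Moreover $\varphi_1'=\varphi_2/t\in[0,1]$, so $\varphi_1$ and $\varphi_2$ are 1-Lipschitz. The derivative of $\hat y\hat y^\top$ in a unit direction has spectral norm at most $1/t$. The Hessian is therefore 3-Lipschitz in the Euclidean norm. Summing over the stages with the Cauchy-Schwarz inequality gives the constants $2^2\lambda$ and $3\cdot2^3$. ∎

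The next lemma explains the choice of $R$.

**Lemma 2.3.** *Let $\zeta_1,\dots,\zeta_T$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $U:=\operatorname{span}\{R^l\zeta_i:i,l\in[T]\}$. Then $\mathbb E\|P_Ue_1\|_2^2\le64r^4T^6$.*

*Proof.* Split the matrix $[\zeta_1\cdots\zeta_T]$ according to the blocks of $R$, into a row $\xi^\top$ and $(2T+1)\times T$ matrices $\Xi_l$. Every $y\in U$ has blocks
$$y_0=r^2\xi^\top\pi(r^2),\qquad y_l=\alpha_l\Xi_l\pi(\alpha_l),$$
for some $\mathbb R^T$-valued polynomial $\pi$ of degree less than $T$.

Let $C_j$ be the Chebyshev polynomials shifted to $[0,1]$. The Lagrange basis polynomials for the nodes $\alpha_l$ are $\frac1T\big(1+2\sum_{j=1}^{T-1}C_j(\alpha_l)C_j(\cdot)\big)$, so they are bounded by 2 on $[0,1]$. Also $\alpha_l\ge1/(4T^2)$. Writing $\Xi_l^+$ for the pseudoinverse, we get
$$|y_0|\le2r^2\|\xi\|_2\sum_l\|\pi(\alpha_l)\|_2\le8r^2T^2\|\xi\|_2\Big(\sum_l\|\Xi_l^+\|_F^2\Big)^{1/2}\|y\|_2.$$
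The formula for the mean of an inverse Wishart matrix gives $\mathbb E\|\Xi_l^+\|_F^2=T/(2T+1-T-1)=1$. The lemma follows from independence and $\mathbb E\|\xi\|_2^2=T$. ∎

Now consider a game of $T/4$ moves, with no conditioning on $\mathcal E$. At move $j$ a randomized player submits $q_j\in\mathbb R^m$. The answer consists of $K_tq_j$ for every $t$, the matrix $K_j$, and the vector $u_j$. Let $Z_j:=\operatorname{span}\{q_1,\dots,q_j\}$. Call move $j$ *bad* if $\|P_{Z_j}u_t\|_2>\theta$ for some $t>j$. Our analysis uses the reduction from adaptive queries to block Krylov spaces in the spirit of [18]; a fixed schedule of disclosures also appears in [19].

**Lemma 2.4.** *For every player, the probability that some move is bad is at most $1/200$.*

*Proof.* It suffices to show, for each $j$, that $j$ is the first bad move with probability at most $2T^{-2}$. Write
$$K_t=\sigma^2Y_t^\top RY_t,\qquad Y_t:=W_t+\frac{e_1g_t^\top}{\sigma r}.$$
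In the *reference game* we replace $Y_t$ by $W_t$ for all $t\ge j$.

*Step 1: the reference game.* Here $Z_j$ is independent of the choices made by the hidden path below level $j$. The Gram matrix of the $B$ children of a node has spectral norm at most 2. Hence $\mathbb E\|P_{Z_j}u_t\|_2^2\le2j/B$ for $t>j$. By Markov's inequality, move $j$ is bad with probability at most $2T^2/(B\theta^2)\le T^{-2}$.

*Step 2: comparison of the games.* Condition on the path, the player's random bits, and $W_1,\dots,W_{j-1}$. Play the first $j-1$ moves, but stop without answering at the first bad move. For each answered query $q$ and each $t\ge j$, record $Y_tq$ and then $Y_t^\top(RY_tq)$. This record determines the answers, and so it determines whether $j$ is the first bad move.

Let $Z$ be the span of the answered queries, and let $U_t:=RY_tZ$. The record consists of adaptive linear measurements of Gaussian matrices with identity covariance. The unmeasured part of $Y_t$ is $P_{U_t^\perp}Y_tP_{Z^\perp}$. After orthogonalization, each new measurement is conditionally Gaussian with identity covariance in both games. It contributes half the squared difference of its means to the Kullback-Leibler divergence. By the chain rule,
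$$\mathrm{KL}(\text{ref}\,\|\,\text{true})\le\frac1{2\sigma^2r^2}\sum_{t\ge j}\mathbb E_{\rm ref}\Big[\|P_Zg_t\|_2^2+\|g_t\|_2^2\,\|P_{U_t}e_1\|_2^2\Big].\tag{2.6}$$
No answered move is bad, so $\|P_Zg_t\|_2\le2\theta$ for $t\ge j$. Also $\|g_t\|_2\le2$.

*Step 3: the spaces $U_t$.* Fix $t\ge j$ and work in the reference game. Let $U$ be the value of $U_t$ before an answered move $i$, and let $\hat q$ be the normalized component of $q_i$ orthogonal to $Z_{i-1}$. Given the past, $P_{U^\perp}W_t\hat q$ is standard Gaussian in $U^\perp$. Add an independent standard Gaussian vector in $U$, and call the sum $\zeta_i$. For all remaining $i\in[T]$, including those with $q_i\in Z_{i-1}$, draw $\zeta_i$ afresh.

Each $\zeta_i$ is standard Gaussian given the past, so the $\zeta_i$ are independent. We have $W_t\hat q\in\zeta_i+U$, and move $i$ enlarges $U$ only by $RW_t\hat q$. By induction, $U_t$ lies in the space of Lemma 2.3.

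Substituting into (2.6) yields
$$\mathrm{KL}\le\frac{T(4\theta^2+256r^4T^6)}{2\sigma^2r^2}=130\,T^{-5}.$$
By Pinsker's inequality, the two records are within total variation distance $\sqrt{65}\,T^{-5/2}\le T^{-2}$. Averaging over the conditioning and adding the bound of Step 1 completes the proof. ∎

*Proof of Proposition 2.2.* Regard the index $i$ and the other $n-1$ losses as private randomness of the method. Halt the method, with an arbitrary feasible output, just before it exceeds $\lfloor4Q\rfloor$ calls or $\lfloor4H\rfloor$ second-order calls to loss $i$. By Markov's inequality this happens with probability at most $1/2$.

A player simulates the truncated method as follows. The stage term $\varphi(\|V_{I_s}z\|_2)$ is a known function of $z^\top A_sz$, where $A_s:=\sum_{t\in I_s}K_t$.

- For a first-order call at $z$ with direction $v$, submit $z$ and then $v$. The products $A_sz$ and $A_sv$ determine the exact answer for $f^{\rm q}$ and for every stage term.
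- For a second-order call, submit $z$, say at move $j$, followed by $k-1$ zero vectors. Every stage that meets $[j]$ is then known completely. Treat the other stage terms as zero.
- In both cases, if $z$ was submitted at move $j$, treat the $\Upsilon$-terms involving $u_t$ with $t>j$ as zero. The other $\Upsilon$-terms are known.
- At the end, submit the output.

This takes at most $2\lfloor4Q\rfloor+kH'+1\le T/4$ moves.

Suppose that $\mathcal E$ holds and no move is bad. A point $z\in\mathcal C_0$ submitted at move $j$ then satisfies $|\langle u_t,z\rangle|\le\theta T<1/8$ for $t>j$. For a stage disjoint from $[j]$, (2.3) gives
$$\|V_{I_s}z\|_2\le2\theta T\sqrt k+T^{-2}<2\lambda.\tag{2.7}$$
So every discarded term vanishes near $z$. By induction the simulation is exact, and its output satisfies (2.5).

Given $\mathcal E$, a bad move occurs with probability at most $0.01$. Hence (2.5) holds for the original method with probability at least $1-0.5-0.01$. ∎

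## 3. Lower Bounds for Convex Loss Functions

The following theorem is our main lower bound. It is proved in Section 3.1.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For all $n,L,\hat L,D$ and every $(Q,H)$-method, there is an instance with convex losses that satisfies Assumption 1.1, has dimension $O(nQ^{88})$, and on which*
$$\mathbb E[F(\hat x)-F^\star]\ \ge\ \frac cQ\min\Big\{c_1,\ \frac{c_2}{\sqrt{QH}}\Big\}.$$
*If $H<1/4$, the losses can be taken to be convex quadratics, and the lower bound is $c\,c_1/Q$.*

Rearranging, and using $H\le Q$, gives the next corollary.

**Corollary 3.2.** *Suppose a $(Q,H)$-method has expected error at most $\varepsilon$ on all such instances. Then*
$$Q\ge c\,c_1/\varepsilon\qquad\text{or}\qquad Q^3H\ge(c\,c_2/\varepsilon)^2.$$
*In particular, $nQ=\Omega\big(n\min\{c_1/\varepsilon,\sqrt{c_2/\varepsilon}\}\big)$.*

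TUFW makes $O(n\sqrt{(c_1+c_2)/\varepsilon})$ updates [1]. When $c_1$ and $c_2$ are comparable, no rule and no other method improves on this by more than a constant factor. Furthermore, a method with $Q\le\beta\sqrt{c_2/\varepsilon}$ needs $H\ge c^2\beta^{-3}\sqrt{c_2/\varepsilon}$ once $\varepsilon$ is small. Table 1 compares these bounds with the available methods.

**Table 1.** Orders of the counts needed for an $\varepsilon$-optimal solution with convex losses, when $c_1=c_2=1$. Each method listed uses $O(1/\varepsilon)$ LMO calls.

| Method | All calls | Second-order calls |
|---|---|---|
| Standard Frank-Wolfe [2] | $n\varepsilon^{-1}$ | $0$ |
| Lower bound (Theorem 3.1) | $n\varepsilon^{-1}$ | fewer than $n/4$ |
| TUFW [1], contracting Newton [3] | $n\varepsilon^{-1/2}$ | $n\varepsilon^{-1/2}$ |
| Theorem 5.1, for $\log(1/\varepsilon)\lesssim H\lesssim\varepsilon^{-1/2}$ | $n\varepsilon^{-2/3}H^{-1/3}$ | $nH$ |
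| Lower bound (Theorem 3.1), for $H\ge1/4$ | $n\varepsilon^{-2/3}H^{-1/3}$ | $nH$ |

### 3.1. Proofs of results

**Lemma 3.3.** *Let $\lambda:=\sqrt k/T=(ST)^{-1/2}$. On $\mathcal E$, every $\hat z\in\mathcal C_0$ satisfying (2.5) has optimality gap at least $1/T$ for $f^{\rm q}$, and at least $\lambda/(24T)$ for $f^{\rm c}$.*

*Proof.* For each $t\in[T]$, choose a path with exactly $t$ nodes in common with the hidden path. Let $\bar z$ be the average of the corresponding points $z_a$. By (2.2) and (2.3), $\|V_{I_s}\bar z\|_2\le\lambda+2T^{-2}\le1.1\lambda$ for all $s$. Hence $f^{\rm c}(\bar z)=0$ and $f^{\rm q}(\bar z)\le1.21/T$.

Every path contains the root, so (2.1) and (2.5) give
$$\sum_{t\le T/4}\langle g_t,\hat z\rangle=\langle u_1,\hat z\rangle-\langle u_{T/4+1},\hat z\rangle\ge0.99.$$
By the Cauchy-Schwarz inequality, the mean of $\|G_{I_s}\hat z\|_2$ over the first $S/4$ stages is at least $3.96/(S\sqrt k)=3.96\lambda$. By (2.3), the mean of $\|V_{I_s}\hat z\|_2$ is at least $3\lambda$. Jensen's inequality now yields
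$$f^{\rm q}(\hat z)\ge\frac S4(3\lambda)^2=\frac9{4T},\qquad f^{\rm c}(\hat z)\ge\frac S4\varphi(3\lambda)=\frac\lambda{24T}.\qquad∎$$

*Proof of Theorem 3.1.* If $H<1/4$, use (2.4) with $f^{\rm q}$ and $\kappa=c_1/32$. Otherwise use $f^{\rm c}$, with $\lambda$ as in Lemma 3.3 and $\kappa=\min\{c_1/(16\lambda),c_2/192\}$. By Proposition 2.1, Assumption 1.1 holds in both cases.

By Proposition 2.2 and Lemma 3.3, the expected error, averaged over the random instance, is at least
$$\frac{0.49\,c_1}{32T}\qquad\text{or}\qquad\frac{0.49}{24T}\min\Big\{\frac{c_1}{16},\frac{c_2\lambda}{192}\Big\},$$
respectively. We have $T\le800Q$. In the second case also $S\le400H$, so $\lambda=\Omega((QH)^{-1/2})$. Some fixed instance attains at least the average. ∎

## 4. Lower Bounds for Non-convex Loss Functions

The same construction shows that the non-convex update count of TUFW is optimal. Let $\Gamma:=\min\{c_1,c_2\}$.

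**Theorem 4.1.** *Let $Q^{3/5}\le H\le Q$. For all $n,L,\hat L,D$ and every $(Q,H)$-method, there is an instance that satisfies Assumption 1.1, has dimension $O(nQ^{88})$, has $\max_{\mathcal C}F-F^\star\le\Gamma$, and on which*
$$\mathbb E[\mathcal G(\hat x)]=\Omega\big(\Gamma\,Q^{-1/2}H^{-1/6}\big).$$

Every $(Q,H)$-method is a $(Q,Q)$-method, which gives the following corollary.

**Corollary 4.2.** *Guaranteeing $\mathbb E[\mathcal G(\hat x)]\le\varepsilon$ on all such instances requires $nQ=\Omega\big(n(\Gamma/\varepsilon)^{3/2}\big)$.*

TUFW makes $O\big(n((\varepsilon_0+c_1+c_2)/\varepsilon)^{3/2}\big)$ updates, where $\varepsilon_0$ bounds the initial optimality gap [1]. The two bounds agree when $\varepsilon_0$, $c_1$ and $c_2$ are comparable. As in the convex case, Theorem 4.1 shows that this count cannot be attained if only a vanishing fraction of the calls return Hessians.

### 4.1. Proofs of results

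Under the hypothesis of Theorem 4.1 we have $300H\le S\le400H$ and $k\le3Q/H\le S^{2/3}$. Define
$$\omega:=\lceil S^{1/3}/\sqrt k\,\rceil,\qquad\lambda:=\frac1{8\omega\sqrt k}.$$
Then $\omega\le2S^{1/3}/\sqrt k\le S/8$. It follows that $1/T\le\lambda\le1$ and $S\lambda^3\le1$.

**Lemma 4.3.** *On $\mathcal E$, every $\hat z\in\mathcal C_0$ satisfying (2.5) has Frank-Wolfe gap at least $\omega\lambda^3/6$ for $f^{\rm nc}$.*

*Proof.* Let $z_*$ be the point $z_a$ of the hidden path. We bound $\langle\nabla f^{\rm nc}(\hat z),\hat z-z_*\rangle$ term by term.

The last stage contributes zero, by (2.5) and the estimate (2.7). For $s<S$, the stage term vanishes at $z_*$ by (2.2) and (2.3). By convexity it therefore contributes at least $\varphi(\|V_{I_s}\hat z\|_2)$.

Put $b_s:=\langle u_{(s-1)k+1},\hat z\rangle$. Since $\langle u_t,z_*\rangle\ge0.99$ for all $t\in[T]$, every $\Upsilon$-term contributes a nonnegative amount. It contributes at least $\lambda^3/6$ if $b_s\in[\frac14,\frac34]$.

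We have $b_1\ge\frac34$ and $b_S\le\frac14$. Let $s_1$ be the last index with $b_{s_1}\ge\frac34$, and let $s_1+\ell$ be the first later index at which $b_s\le\frac14$.

If $\ell>\omega$, the indices strictly between these two contribute at least $\omega\lambda^3/6$ through their $\Upsilon$-terms.

If $\ell\le\omega$, consider the stages $s_1,\dots,s_1+\ell-1$. The numbers $\langle g_t,\hat z\rangle$ in these stages sum to at least $1/2$. So the mean of $\|V_{I_s}\hat z\|_2$ over them is at least $1/(2\ell\sqrt k)-T^{-2}\ge3\lambda\omega/\ell$. By convexity and $\varphi(0)=0$, these stages contribute at least
$$\ell\,\varphi(3\lambda\omega/\ell)\ge\omega\,\varphi(3\lambda)=\omega\lambda^3/6.\qquad∎$$

*Proof of Theorem 4.1.* We have $S\lambda^3\le1$ and $|\langle u_t,z\rangle|\le2\|z\|_\circ$. With Proposition 2.1, this bounds both Lipschitz constants of $f^{\rm nc}$, and its range on $\mathcal C_0$, by an absolute constant. Thus (2.4) satisfies all requirements for some $\kappa=\Theta(\Gamma)$. Proposition 2.2 and Lemma 4.3 complete the proof, because
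$$\omega\lambda^3=\frac1{512\,\omega^2k^{3/2}}\ge\frac1{2048\,S^{2/3}k^{1/2}}=\Omega\big(Q^{-1/2}H^{-1/6}\big).\qquad∎$$

## 5. A Frank-Wolfe Method with Radial Averaging (RAFW)

We now show that Theorem 3.1 is attained. This section does not use the notation of Sections 2–4.

Suppose one refreshes the gradients in TUFW $Q$ times and the Hessians $H$ times. Lipschitz continuity of the Hessians then suggests an error of order $c_2/(QH)$. To gain the remaining factor $\sqrt{Q/H}$ we use convexity: if a convex function stays nearly optimal along a ray, then its curvature is small at the inner points of the ray. We enforce this by minimizing an average of the objective along rays.

As in [3], each outer step works on a contraction of $\mathcal C$. Given $x\in\mathcal C$ and $\gamma\in(0,1]$, let
$$\mathcal K:=\gamma(\mathcal C-x),\qquad f(z):=F(x+z)-F(x),\qquad M:=\gamma^3c_2,\qquad\Delta:=-\min_{\mathcal K}f.$$
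Let $q$ be the second-order Taylor polynomial of $f$ at $0$. Define
$$s_j:=1-2^{-j-1},\qquad w_j:=\tfrac{63}{64}\,64^{-j},\qquad\Psi(z):=\sum_{j\ge0}w_jf(s_jz).$$
The weights sum to 1. Following the use of Taylor points in [1], each term of $\Psi$ keeps its own stale evaluation point $b_j$.

**Algorithm 1** (RAFW, with parameter $\rho\in(0,1]$).

1. Set $\delta:=M\rho^3$, $\tau:=2^{-18}\rho^2$, $N:=\lceil1/\tau\rceil$, $z^0:=0$, and $b_j:=0$ for all $j$.
2. For $t=0,\dots,N-1$:
   - If $t>0$, set $b_j\leftarrow z^t$ for each $j$ such that $2^j$ divides $t$.
   - Set $g^t:=\sum_jw_js_j\nabla f(s_jb_j)$.
   - Find $\hat v\in\mathcal K$ that minimizes $\langle g^t,v\rangle+q(\rho v)/32$ to within $\delta/32$.
   - Set $v^t:=9\delta\,\hat v/\max\{9\delta,q(\rho\hat v)\}$ and $z^{t+1}:=z^t+\tau(v^t-z^t)$.
3. Return $z^N/2$.

The terms that have never been refreshed sum to a known multiple of $\nabla f(0)$. So the algorithm needs at most $\sum_jN2^{-j}=2N$ further gradients of $F$. All quadratic subproblems are solved by the standard Frank-Wolfe method, without calls to the losses, as in [3, 20].

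**Algorithm 2** (outer method, with parameters $\varepsilon$ and $h$).

1. Let $x$ minimize over $\mathcal C$, to within $\varepsilon$, the second-order Taylor polynomial of $F$ at any feasible point. Put $J:=\lceil\log_2(1+c_2/\varepsilon)\rceil$.
2. For $i=J-1,\dots,0$, set $\gamma=\gamma_i:=\min\{1,2^{i/2}/h\}$ and $\eta:=\gamma_i2^i\varepsilon$, and repeat the following step $\lceil32/\gamma_i\rceil$ times:
   - Form $q$ at the current point $x$.
   - Collect these candidates: the point $0$; a minimizer of $q$ over $\mathcal K$ to within $\eta/3$; and the output of Algorithm 1 for each $\rho^3\in\{1,\frac12,\frac14,\dots\}$ with $M\rho^3\ge\eta$.
   - Replace $x$ by $x+z$, where $z$ is the candidate with the least value of $f$.
3. Return $x$.

**Theorem 5.1.** *Suppose that $F$ is convex on $\mathcal C$ and Assumption 1.1 holds. Let $0<\varepsilon\le c_2$ and $h\ge\log_2(2c_2/\varepsilon)$. Then Algorithm 2 returns an $\varepsilon$-optimal point. It uses $O(nh)$ second-order calls,*
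$$O\big(nh+nh^{-1/3}(c_2/\varepsilon)^{2/3}\big)$$
*calls in total, and $O(h+(c_1+c_2)/\varepsilon)$ LMO calls.*

**Corollary 5.2.** *There is an absolute constant $c'$ such that, for $c'\ln(2Q)\le H\le Q$, the least worst-case expected error of a $(Q,H)$-method on convex instances, over all dimensions and norms, is*
$$\Theta\Big(\frac1Q\min\Big\{c_1,\frac{c_2}{\sqrt{QH}}\Big\}\Big).$$
*For $H<1/4$ it is $\Theta(c_1/Q)$.*

For the next corollary we use the cost model of [1]. An individual gradient costs $O(p)$ flops, an individual Hessian $O(p^2)$, and an LMO call $\mathrm{fLMO}$. We charge $O(p)$ for a loss value.

**Corollary 5.3.** *With $h=\max\{\log_2(2c_2/\varepsilon),\,p^{-3/4}\sqrt{c_2/\varepsilon}\}$, the number of flops used by Algorithm 2 is*
$$O\Big((\mathrm{fLMO}+p^2)\frac{c_1+c_2}\varepsilon+np^{5/4}\sqrt{\frac{c_2}\varepsilon}+np^2\log\frac{2c_2}\varepsilon\Big).$$

### 5.1. Proofs of results

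In the next two lemmas we divide $f$ by $M$, so that $M=1$ and $\delta=\rho^3$. Then
$$|f(tv)-q(tv)|\le t^3/6\qquad\text{for }v\in\mathcal K,\ t\in[0,1].\tag{5.1}$$
The Hessians of $f$ are positive semidefinite on the span of $\mathcal K$. Hence $q$ is convex on $\mathcal K$, and
$$\mathcal T:=\{v\in\mathcal K:q(\rho v)\le9\delta\}$$
is convex. This set contains $0$ and every $v^t$, and therefore every $z^t$.

**Lemma 5.4.** *Suppose $\Delta\le\delta$. If $z\in\mathcal K$, $\Psi(z)\le\delta/2$ and $v\in\mathcal T$, then $v^\top\nabla^2f(s_jz)v\le1600\cdot16^j\rho$ for all $j\ge0$.*

*Proof.* Let $a:=v^\top\nabla^2f(0)v$. Since $f\ge-\delta$, (5.1) gives
$$\rho^2a/4=q(\rho v)-2q(\rho v/2)\le9\delta+2(1+\tfrac1{48})\delta,$$
so $a\le45\rho$. Put $\mu:=4^{j+1}$ and $y:=s_jz$. If $\mu\rho>1$, Lipschitz continuity gives $v^\top\nabla^2f(y)v\le a+1\le(45+\mu)\rho$, which suffices.

Assume now that $\mu\rho\le1$. Since $\mu\ge4$,
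$$f(\mu\rho v)\le\mu q(\rho v)+\tfrac12\mu(\mu-1)\rho^2a+\tfrac16\mu^3\delta\le6\mu^3\delta.$$
The numbers $w_l(f(s_lz)+\delta)$ are nonnegative and sum to at most $3\delta/2$. Hence $f(s_{j+1}z)\le2\mu^3\delta$.

Let $\kappa:=2^{-j-2}\le1-s_j/s_{j+1}$ and $\ell:=\kappa\mu\rho$. The point $y+\ell v$ is a convex combination of $s_{j+1}z$, $\mu\rho v$ and $0$, with weights $s_j/s_{j+1}$ and $\kappa$ on the first two. Thus it lies in $\mathcal K$ and $f(y+\ell v)\le3.5\mu^3\delta$. Similarly $f(y)\le2\mu^3\delta$. Therefore
$$f(y)-2f(y+\ell v/2)+f(y+\ell v)\le5.5\mu^3\delta+2\delta\le6\mu^3\delta.$$
The left side is at least $\frac{\ell^2}4\big(v^\top\nabla^2f(y)v-\ell\big)$. We conclude that
$$v^\top\nabla^2f(y)v\le24\mu\rho/\kappa^2+\ell\le25\mu\rho/\kappa^2=1600\cdot16^j\rho.\qquad∎$$

**Lemma 5.5.** *If $\delta/2\le\Delta\le\delta$, then the output of Algorithm 1 satisfies $f(z^N/2)\le-\Delta/32$.*

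*Proof.* Let $\psi_j(z):=w_jf(s_jz)$. Wherever $\Psi\le\delta/2$, Lemma 5.4 and the Cauchy-Schwarz inequality give
$$|v^\top\nabla^2\psi_j\,v'|\le1600\cdot4^{-j}\rho\qquad\text{for }v,v'\in\mathcal T.\tag{5.2}$$
We prove by induction that $\Psi\le0$ on each segment $[z^t,z^{t+1}]$, and that
$$\Psi(z^{t+1})\le(1-\tau)\Psi(z^t)-\tau\delta/8.\tag{5.3}$$

At iteration $t$ the point $b_j$ is at most $2^j-1$ steps old. Integrating (5.2) along the earlier segments gives, for all $v\in\mathcal T$,
$$|\langle g^t-\nabla\Psi(z^t),v\rangle|\le\sum_j2\tau(2^j-1)\,1600\cdot4^{-j}\rho=\tfrac{6400}3\tau\rho=:\xi.$$
We claim that
$$\langle\nabla\Psi(z^t),v^t-z^t\rangle\le-\Psi(z^t)-\delta/6+2\xi.\tag{5.4}$$

First suppose $q(\rho\hat v)\le9\delta$, so that $v^t=\hat v$. Let $u$ minimize $f$ on $\mathcal K$. Then $q(\rho u)\le\delta/6$, so $u\in\mathcal T$. Also $\Psi(u)\le-\Delta/2\le-\delta/4$. Since $q(\rho\hat v)\ge-7\delta/6$, comparing $\hat v$ with $u$ gives
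$$\langle g^t,v^t\rangle\le\langle g^t,u\rangle+\big(\tfrac16+\tfrac76+1\big)\tfrac\delta{32}\le\langle g^t,u\rangle+\tfrac\delta{12}.$$
Now (5.4) follows from $\langle\nabla\Psi(z^t),u-z^t\rangle\le\Psi(u)-\Psi(z^t)$.

Next suppose $q(\rho\hat v)>9\delta$. Comparing $\hat v$ with $0$ gives $\langle g^t,\hat v\rangle\le(\delta-q(\rho\hat v))/32$, and hence $\langle g^t,v^t\rangle\le-\delta/4$. Now (5.4) follows from $\langle\nabla\Psi(z^t),z^t\rangle\ge\Psi(z^t)$.

Move from $z^t$ toward $v^t$ with step $\tau'\in[0,\tau]$. While $\Psi\le\delta/2$, (5.2) bounds the second derivative along this segment by $4\cdot\frac{6400}3\rho$. So the value of $\Psi$ is at most
$$(1-\tau')\Psi(z^t)-\tau'\delta/6+4\tau'\xi\ \le\ (1-\tau')\Psi(z^t)-\tau'\delta/8\ \le\ 0,$$
where we used $4\xi\le\delta/24$. By continuity, $\Psi$ never reaches $\delta/2$ on the segment. This completes the induction.

By (5.3), $\Psi(z^N)\le-(1-e^{-1})\delta/8\le-\delta/16$. Convexity gives $2s_jf(z^N/2)\le f(s_jz^N)$ for every $j$. Averaging with the weights $w_j$ and using $\sum_jw_js_j\le1$, we obtain $f(z^N/2)\le-\delta/32\le-\Delta/32$. ∎

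*Proof of Theorem 5.1.* No outer step increases $F$. We first show that a step with $\Delta\ge\eta$ decreases $F$ by at least $\Delta/32$. If $\Delta\le M$, one of the values of $\rho$ tried satisfies $\delta/2\le\Delta\le\delta$, and Lemma 5.5 applies. If $\Delta>M$, then $|f-q|\le M/6$ shows that the approximate minimizer of $q$ has value at most $-\Delta+M/3+\eta/3\le-\Delta/3$.

The initial point has optimality gap at most $\varepsilon+c_2/3\le2^J\varepsilon$. Suppose phase $i$ starts with gap at most $2^{i+1}\varepsilon$. While the gap is at least $2^i\varepsilon$, convexity gives $\Delta\ge\gamma_i2^i\varepsilon=\eta$. Hence the phase ends with gap at most $2^i\varepsilon$. This proves $\varepsilon$-optimality.

It remains to count calls. We use the following fact [2, Theorem 1]: if the second derivative of a convex objective along every chord of the feasible set is at most $A$, then $t\ge1$ standard Frank-Wolfe iterations give error at most $2A/(t+2)$.

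A subproblem of Algorithm 1 therefore takes $O(1+\rho^2\gamma^2c_1/\delta)$ LMO calls. A whole run takes $O(\rho^{-2})$ gradients of $F$ and $O(\rho^{-2}+\gamma^2c_1/\delta)$ LMO calls. Summing geometric series over $\rho$, one outer step takes

- one Hessian of $F$,
- $O(1+(M/\eta)^{2/3})$ values and gradients of $F$, and
- $O(1+(M/\eta)^{2/3}+\gamma^2c_1/\eta)$ LMO calls.

Phase $i$ has $O(1/\gamma_i)$ steps, and
$$\sum_i\frac1{\gamma_i}\le J+4h=O(h),\qquad\sum_i\frac1{\gamma_i}\cdot\frac{\gamma_i^2c_1}{\gamma_i2^i\varepsilon}\le\frac{2c_1}\varepsilon,$$
$$\sum_i\frac1{\gamma_i}\Big(\frac{\gamma_i^2c_2}{2^i\varepsilon}\Big)^{2/3}\le h^{-1/3}\Big(\frac{c_2}\varepsilon\Big)^{2/3}\sum_{i\ge0}2^{-i/2}.$$
The initialization takes one Hessian of $F$ and $O(1+c_1/\varepsilon)$ LMO calls. Each evaluation of $F$ or its derivatives takes $n$ calls, and the theorem follows. ∎

*Proof of Corollaries 5.2 and 5.3.* The lower bounds in Corollary 5.2 are Theorem 3.1, and the standard Frank-Wolfe method attains $O(c_1/Q)$. For the other term, apply Theorem 5.1 with $h$ a small constant multiple of $H$, and with $\varepsilon$ a large constant multiple of $c_2Q^{-3/2}H^{-1/2}$. Its hypotheses hold when $c'$ is large enough. (If $c_2=0$, one Hessian of $F$ determines $F$ on $\mathcal C$.)

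For Corollary 5.3, each inner iteration costs $O(\mathrm{fLMO}+p^2)$ flops. The calls to the losses cost $O\big(np^2h+np\,h^{-1/3}(c_2/\varepsilon)^{2/3}\big)$ flops. Substituting $h$ gives the bound. ∎

## 6. Scope of the Results

**The LMO.** We do not claim that the polytope $\mathcal C_0$ has an efficient LMO. However, every proof remains valid if the $u_\nu$ are distinct standard basis vectors. Linear minimization is then a search for the lightest path in a tree, which takes time linear in the dimension. In this variant the dimension is $n\exp(O(Q\log(2Q)))$.

**The dimension.** The lower bounds concern dimension-free guarantees, like the update counts in [1], and they are not lower bounds on flops. The instances (2.4) have $p\ge n$. For methods that use only full batches, such as TUFW with its deterministic rules, one can take all $f_i$ equal. The bounds then hold in dimension $O(Q^{88})$ for every $n$. We do not determine how much sampling helps when $n\gg p$.

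**Linear prediction.** Our hard losses are not of the form $l_i(w_i^\top x)$, so the lower bounds do not cover that special case.

**Remaining gaps.** In the convex case, our upper and lower bounds are not matched for $1/4\le H<c'\ln(2Q)$. In the non-convex case, we prove that Theorem 4.1 is tight only when $H$ is of the order of $Q$.
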